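# WHEN DO COUNT INTERVENTIONS MAKE PROBABILISTIC AUTOMATA LEARNABLE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fixing how often an event occurs in a training corpus has been proposed as a way to tell the **scarcity** of a pattern from its **complexity**. We ask what such interventions do to the computational complexity of learning probabilistic finite-state automata (PFSAs), allowing nondeterminism and cycles. Consider any PFSA with polynomial expected string length in which each state is visited with inverse-polynomial probability. Give every (position, state) pair a random weight, and constrain the total weight of the corpus to a suitably drawn value. We prove that from *one* such corpus, a polynomial-time learner that sees only strings recovers the original language model in total variation. No rank, observability or distinguishability condition is needed. The intervention can be so mild that no string's probability moves by more than a factor $1+1/\mathrm{poly}$, although without it this class is as hard as noisy parity. We also prove that the usual design, which counts one state at a time, lacks this power. Over a polynomial-size alphabet, some automata in the same class defeat every polynomial statistical-query learner, even one that may set the number of visits per string to any chosen state, up to a small power of the automaton's size.

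## 1 INTRODUCTION

A language model may miss a pattern because the pattern is rare or because it is hard. *Measuring Scarcity–Complexity Collision in Language Model Estimation* (see also Snæbjarnarson et al., 2026) proposes an experiment to decide which. One fixes an automaton, samples corpora in which a chosen event occurs exactly $N$ times, and watches how the learner responds to $N$. Since the automaton is untouched, the experiment is meant to vary scarcity while complexity stays fixed.

Two questions determine how far this reading can be trusted. Can a count constraint itself remove complexity? And if no single count helps, does it follow that resampling is useless? Both have content, because learning PFSAs from ordinary samples is as hard as learning parity with noise, even when no state is rare (Kearns et al., 1994).

We answer the first question positively and the second negatively.

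*(i)* One weak constraint on a random combination of position-specific state counts makes every PFSA without rare states learnable in polynomial time (Thm. 3.1). The combination is chosen without looking at the automaton, and the learner is never told what it is.

*(ii)* There are PFSAs without rare states, over polynomial-size alphabets, that remain hard for statistical-query learners under interventions on the visit count of each single state, for counts up to a small power of the number of states (Thm. 3.2). The learner in *(i)* uses only statistical queries, so the two designs are separated unconditionally in that model.

The difficulty in *(i)* is that a nondeterministic automaton cannot be learned by identifying its states one by one, and the matrices used by spectral methods can be arbitrarily ill-conditioned. Our learner identifies no states and needs no lower bound on singular values. It alternates a step that squares its error with a step that restores the size of its representation. The random intervention is what makes the second step possible.

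## 2 LANGUAGE MODELS, SCARCITY AND EFFICIENT LEARNERS

A **PFSA** has states $Q$, an alphabet $\Sigma$, an initial distribution, nonnegative matrices $A_a\in\mathbb R^{Q\times Q}$ for $a\in\Sigma$, and final weights $\rho$, with $\rho(q)+\sum_{a,q'}A_a(q,q')=1$. It defines a distribution $p$ on strings.

For the upper bound we replace stopping by a move to an absorbing state. That move and all later ones emit EOS. We count this state in $Q$ and this symbol in $\Sigma$, and put $n=|Q|$. A path $\boldsymbol\pi$ is then an infinite sequence $q_0,x_1,q_1,x_2,\dots$, and $p_\ell$ is the law of $x_1\cdots x_\ell$.

**Definition 2.1** (Frequent States). A PFSA is **$(T,\gamma)$-frequent** if for each state $q$ there is a $t\in\{0,\dots,T\}$ with $\mathbb P(q_t=q)\ge\gamma$.

This expresses the absence of scarcity. Suppose the expected length is at most $L\ge1$ and every state is visited with probability at least $\gamma_0$. Take $T=\lceil 2L/\min(\varepsilon,\gamma_0)\rceil$. By Markov's inequality, the automaton is $(T,\gamma_0/(2T))$-frequent, and an estimate of $p_T$ within total variation $\varepsilon$ gives one of $p$ within $2\varepsilon$.

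A **statistical query** (Kearns, 1998) with tolerance $\tau$ specifies a function from strings to $[-1,1]$ and receives its expectation up to an arbitrary error of size at most $\tau$. Polynomially many queries of inverse-polynomial tolerance can be answered from polynomially many independent strings, using a fresh batch for each query. We measure time in arithmetic operations.

## 3 TWO INTERVENTION DESIGNS

**Counting jointly.** The **joint intervention** with parameters $(T,M,\theta,K)$ has three steps.

(1) Draw $\phi(t,q)$ independently and uniformly from $\{0,\dots,M-1\}$, for $0\le t\le 2T$ and $q\in Q$. Put $|\boldsymbol\pi|_\phi=\sum_{t=0}^{2T}\phi(t,q_t)$.

(2) Draw $N$ with probability proportional to $e^{\theta N}\,\mathbb P(\sum_{k=1}^K|\boldsymbol\pi_k|_\phi=N)$, where the $\boldsymbol\pi_k$ are independent paths.

(3) Sample $K$ paths conditioned on $\sum_k|\boldsymbol\pi_k|_\phi=N$, and give their strings to the learner.

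This is an exact-count intervention on the product of the automaton with a position counter. Multiplying the probabilities in (2) and (3) shows that, given $\phi$ and averaging over $N$, the paths are independent with law

$$\mathbb P_\theta(\boldsymbol\pi)=\mathbb P(\boldsymbol\pi)\,e^{\theta|\boldsymbol\pi|_\phi}/\mathcal Z .\tag{1}$$

We call $\Delta=\theta M(2T+1)$ the **distortion**. The probability of every event concerning one path changes by a factor in $[e^{-\Delta},e^{\Delta}]$.

**Theorem 3.1** (One Joint Intervention Suffices). *Let $n,|\Sigma|,T\ge1$ and $\gamma,\varepsilon,\delta,\Delta_0\in(0,1)$. There are a learner and parameters $M,\theta,K$, depending only on these numbers and with distortion at most $\Delta_0$, such that the following holds for every $(T,\gamma)$-frequent PFSA with $n$ states over $\Sigma$. Given only the strings from the joint intervention, the learner outputs an autoregressive model $\widehat p$ with*

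$$\mathrm{TV}(\widehat p,p_T)\le\varepsilon$$

*with probability at least $1-\delta$. The quantities $M$, $1/\theta$ and $K$, the training time, and the time to compute a next-symbol distribution are polynomial in $n,|\Sigma|,T,1/\gamma,1/\varepsilon,1/\delta,1/\Delta_0$. The learner uses the corpus only to answer statistical queries of inverse-polynomial tolerance.*

**Counting one state.** A **single-state query** is a statistical query to one of the following: $p$ itself, $p$ conditioned on visiting $q$ at least once, or $p$ conditioned on visiting $q$ exactly $i$ times. The learner chooses $q$ and $i$ adaptively. Exact-count and at-least-once interventions on a state assemble their corpora from these conditional laws.

**Theorem 3.2** (Single-State Interventions Do Not Suffice). *For every integer $C\ge1$ there is a $c>0$ such that, for infinitely many $n$, there is a finite family of PFSAs with the following properties.*

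*(i) Its members share a set of $n$ states and an alphabet of size at most $n$. Each has expected length $1$ and all initial weights at least $n^{-2}$.*

*(ii) Let a learner make at most $n^C$ single-state queries, with tolerance $n^{-C}$ and $i\le n^c$, to a uniformly random member. There are valid answers under which its output is within total variation $n^{-3}$ of that member with probability $o(1)$.*

By *(i)*, Thm. 3.1 learns these same automata to the same accuracy in polynomial time.

## 4 LEARNING UNDER A JOINT CONSTRAINT

We describe the learner here and give all proofs in App. A. For a small $\eta\in(0,1)$ to be chosen, set

$$D=(T+1)(2T|\Sigma|)^3n^8,\qquad M=\lceil 8n^3T^3/\delta\rceil,\qquad \Delta=\frac{\eta}{16D+8}.\tag{2}$$

These determine $\theta$. We write $a\lesssim b$ if $a/b$ is at most a fixed polynomial in $n,|\Sigma|,T,1/\gamma,1/\delta$. The polynomial never depends on $\eta$ or on the stage of the algorithm. In particular, $1/\theta\lesssim1/\eta$.

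**Notation.** For functions on $\Sigma^\ell$, let $\|f\|=\sum_x|f(x)|$ and $\langle y,f\rangle=\sum_xy(x)f(x)$. Under $\mathbb P_\theta$ the path is a Markov chain with position-dependent transitions (App. A.1). For $i+\ell\le2T$, let $W^{i,\ell}_{qq'}(x)$ be the probability that this chain, started in $q$ at position $i$, emits $x\in\Sigma^\ell$ and ends in $q'$. Let $\mu_i$ be the law of $q_i$ under $\mathbb P_\theta$. When $\ell$ is fixed, we write $I=(0,\ell]$ and, for $0\le i\le T$,

$$F^i_{qq'}=\mu_i(q)W^{i,\ell}_{qq'},\qquad F^i_q=\sum_{q'}F^i_{qq'},\qquad F^i=\sum_qF^i_q .$$

Only $F^i$, the law of a window of the string, can be sampled.

### 4.1 Sketches and Splicing

**Definition 4.1** (Sketch). A **sketch** of length $\ell$ with $r$ terms is an operator $Zf=\sum_{j=1}^rb_j\langle y_j,f\rangle$, where $b_j,y_j$ are functions on $\Sigma^\ell$ and $|y_j|\le1$. Its **weight** $\sum_j\|b_j\|$ bounds its operator norm. It has **accuracy** $\eta$ if $\|W^{i,\ell}_{qq'}-ZW^{i,\ell}_{qq'}\|\le\eta$ for all $q,q'$ and all $i\le2T-\ell$.

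An operator attached to an interval acts on functions of longer strings by holding the other symbols fixed. This preserves its norm, and operators on disjoint intervals commute. Given operators $X_J$ on the proper subintervals of $I$, with $X_\emptyset=\mathrm{id}$, define their **splice**

$$(\mathsf SX)_I=\sum_{s=1}^{\ell}X_{(0,s-1]}X_{(s,\ell]}-\sum_{s=1}^{\ell-1}X_{(0,s]}X_{(s,\ell]} .\tag{3}$$

The same formula defines $(\mathsf SX)_J$ on any subinterval, so $\mathsf S$ can be iterated. The identity on one position is a sketch with $|\Sigma|$ terms and weight $|\Sigma|$. Splicing therefore turns a bound $r\ge1$ on the number of terms, or on the weight, into the bound $2T|\Sigma|r^2$.

**Lemma 4.1** (Splicing Identity). *With $R_J=\mathrm{id}-X_J$,*

$$\mathrm{id}-(\mathsf SX)_I=\sum_{s=1}^{\ell-1}R_{(0,s]}R_{(s,\ell]}-\sum_{s=2}^{\ell-1}R_{(0,s-1]}R_{(s,\ell]} .\tag{4}$$

Each term on the right contains two residuals, which gives the next lemma.

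**Lemma 4.2** (Error Squaring). *If sketches $Z_j$ have accuracy $\eta$ for all $j<\ell$, their splice at length $\ell$ has accuracy $2Tn\eta^2$.*

### 4.2 What the Random Weights Reveal

Splicing also squares the number of terms. To undo that growth, we first find small sketches that preserve the observable law $F^i$.

**Lemma 4.3** (Small Sketches). *Suppose sketches $E_j$, $j<\ell$, have $\lesssim1$ terms, weight $\lesssim1$ and accuracy $\lesssim\eta^8$. For each $i\le T$ and each nonempty interval $J\subsetneq I$, statistical queries yield a sketch $X_J$ with at most $n^2$ terms, weight $\lesssim1$, and $\|F^i-X_JF^i\|\lesssim\eta^8$.*

Without an intervention, $F^i$ may say nothing about its summands. For a parity, the summands can be complicated while $F^i$ is uniform. Random weights limit such cancellation.

**Lemma 4.4** (Generic Weights). *Fix $\tau_1,\tau_2>0$. With probability at least $1-\delta/2$ over $\phi$, the following holds for all $i,\ell\le T$, all $q,q'$, and both triples*

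$$(G,V,\tau)=(F^i,F^i_q,\tau_1)\quad\text{and}\quad(G,V,\tau)=(F^i_q,F^i_{qq'},\tau_2).$$

*If $\Lambda\ge1$ and $R,R'$ are operators of norm at most $\Lambda$ on disjoint intervals with $\|RG\|,\|R'G\|\le\tau$, then $\|RR'V\|\le18n^2\Lambda^2\tau/\theta$.*

The conclusion holds for all operators at once, including those computed from the corpus. It bounds exactly the products that appear in Eq. (4).

### 4.3 The Learner

One more step keeps the weights from growing.

**Lemma 4.5** (Renormalization). *Suppose sketches $U^0,\dots,U^T$ of length $\ell$ have at most $D$ terms in total and weight $\lesssim1$, and $\|F^i_{qq'}-U^iF^i_{qq'}\|\lesssim\eta^6$ for all $i,q,q'$. Then statistical queries yield one sketch $Z$ with $D$ terms, weight at most $2D$, and $\|F^i_{qq'}-ZF^i_{qq'}\|\lesssim\eta^3$ for all $i,q,q'$.*

For $\ell=1,\dots,T$, the learner does the following.

(1) **Sharpen.** Form $E=\mathsf S^3Z$ at all lengths below $\ell$.

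(2) **Compress.** For each $i\le T$, compute the $X_J$ of Lemma 4.3 and put $U^i=(\mathsf S^2X)_I$.

(3) **Renormalize.** Obtain $Z_\ell$ from Lemma 4.5.

(4) **Estimate.** Let $\widetilde p_\ell$ be $U^0F^0$, with each coefficient $\langle y_j,F^0\rangle$ replaced by an estimate.

The output model sets $\widehat p(a\mid u)\propto\max\{\widetilde p_{|u|+1}(ua),0\}$, and is uniform if all these values vanish. The errors in steps (1)–(3) are of order $\eta^8$, $\eta^6$ and $\eta^3$, so accuracy $\eta$ can be maintained at every length.

## 5 TWO CASE STUDIES

**Noisy parity.** The automaton of Kearns et al. (1994) emits uniform bits, tracks the parity of a secret subset of them, and ends with a noisy copy of that parity. Each of its parity-tracking states occurs at one position, with probability at least $1/2$. The joint intervention is thus an ordinary weighted state count. A model that is close in total variation and has computable next-symbol probabilities predicts the parity. If noisy parity is hard, no efficient learner finds such a model from an unconstrained corpus. Thm. 3.1 finds one from a corpus whose expected event frequencies all lie within a factor $e^{\Delta_0}$ of their natural values. A large response to an intervention therefore need not indicate scarcity.

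**States that reveal almost nothing.** Conditioning on a visit to $q$ biases both the symbols before the visit and those after it. When the time of the visit is unknown, the two biases can cancel. The next lemma arranges this to any fixed order.

A kernel $B$ on a finite probability space $(\Omega,\nu)$ acts on $L^2(\nu)$ by $(Bf)(\omega)=\sum_{\omega'}\nu(\omega')B(\omega,\omega')f(\omega')$. For a word $u$ over $[k]=\{1,\dots,k\}$, write $B_u$ for the corresponding product of operators, and put $\alpha_u=B_u^*1$ and $\beta_u=B_u1$. Let $\chi$ be the word $12\cdots k$.

**Lemma 5.1** (Cancelling Kernels). *For $d\ge k\ge3$ there are a finite space $(\Omega,\nu)$ of full support with $|\Omega|\ge2k$, kernels $B_1,\dots,B_k$, a map $j:\Omega\to[k]$ and a number $\kappa>0$ such that, for every word $u$ with $1\le|u|\le d$:*

*(i) $\mathbb E_\nu\beta_u=\kappa\,\mathbb 1\{u=\chi\}$;*

*(ii) $\sum_{vw=u}\alpha_v(\omega)\beta_w(\omega)=0$, unless $u=\chi$ or $u$ is the single letter $j(\omega)$;*

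*(iii) $\prod_{t=1}^{|u|}B_{u_t}(\omega_{t-1},\omega_t)=0$ whenever $\omega_0,\dots,\omega_{|u|}$ contains a repetition.*

To build the family in Thm. 3.2, take $k=4C+3$, $d=k^2$, a large integer $m$, and $\epsilon=m^{-1/k}$. Let $\Sigma=\{0,1\}^r$ with $km<2^r\le2km$. Fix disjoint sets $S_1,\dots,S_k$, each consisting of $m$ nonconstant characters $\Sigma\to\{\pm1\}$. The states are the pairs $(\psi,\omega)$ with $\omega\in\Omega$ and $\psi\in S_{j(\omega)}$, so $n=m|\Omega|$.

A member of the family is specified by a **matching**: tuples $(\psi^g_1,\dots,\psi^g_k)\in S_1\times\dots\times S_k$, for $g\in[m]$, that use every character once. Component $g$ consists of the states $(\psi^g_{j(\omega)},\omega)$, one for each $\omega$. The automaton picks $g$ uniformly, draws $\omega\sim\nu$, and remains in component $g$. At each step it stops with probability $1/2$. Otherwise it draws $\omega'\sim\nu$, moves there, and emits $x$ with probability

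$$\frac1{|\Sigma|}\Big(1+\epsilon\sum_{a=1}^k\psi^g_a(x)B_a(\omega,\omega')\Big).\tag{5}$$

This is a distribution once $m$ is large. By Lemma 5.1, counting a state exposes the one character already in its name, but does not show which characters it is matched with. App. B gives the proofs.

## 6 RELATED WORK

Polynomial-time learning from independent strings has relied on separation conditions. These include distinguishable states for deterministic automata (Clark & Thollard, 2004) and well-conditioned matrices for hidden Markov models (Mossel & Roch, 2005; Hsu et al., 2012). With more states than symbols, Sharan et al. (2017) assume sparse, well-conditioned transitions and random emissions. Bhaskara et al. (2019) treat smoothed emissions when the observation dimension is a fixed power of the number of states. By Eq. (1), Thm. 3.1 is also a smoothed analysis. Its perturbation depends on position, but it preserves every zero weight and allows any topology and a binary alphabet. Cheng (2026) learns random automata from labeled words, whereas our automata are arbitrary.

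Kakade et al. (2023) and Liu & Moitra (2025) learn from conditional queries, the latter for all low-rank models. Their learners request continuations of prefixes of their own choosing, and ours receives a single corpus. That a change of training distribution can remove hardness is known for parities and related classes (Kalai et al., 2009; Cornacchia & Mossel, 2023; Tsilivis et al., 2026). We know of no earlier lower bound that survives interventions on hidden-state counts.

Several tools have antecedents. Eq. (3) has the form of the tangent-space projector for tensor trains (Lubich et al., 2015). Lemma A.1 is a quantitative version of an observation of Flanders (1962) on spaces of matrices of bounded rank. Lemma 4.3 is a standard spectral step, and Lemma 4.5 uses the determinant exchange of Awerbuch & Kleinberg (2008). The final step of the lower bound is the orthogonality argument of Kearns (1998) and Blum et al. (1994).

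## 7 CONCLUSION

Leaving an automaton unchanged does not leave the complexity of learning it unchanged. When no state is rare, one weak constraint on position-specific counts makes any PFSA efficiently learnable. Conversely, a statistical-query learner can fail under interventions on every single state while such a constraint would succeed. What a frequency experiment says about complexity depends on which counts it controls.

**Limitations.** The learner has polynomial cost of high degree, its output is not a PFSA, and it implies nothing about gradient-trained networks. The lower bound concerns statistical queries, inverse-polynomial accuracy, polynomial-size alphabets and at most $n^c$ visits per string. It does not cover symbol or transition counts. We leave open whether joint weights that ignore position suffice, and whether the dependence on $\gamma$ can be removed.

## A PROOFS FOR THE JOINT INTERVENTION

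### A.1 The Intervened Chain

Let $h_t(q)$ be the expectation of $\exp(\theta\sum_{s=t+1}^{2T}\phi(s,q_s))$ for the original chain started in $q$ at position $t$. By telescoping, $\mathbb P_\theta$ is a Markov chain whose transition at step $t\le 2T$ is

$$A_a(q,q')\,e^{\theta\phi(t,q')}\,h_t(q')/h_{t-1}(q).$$

Hence $W^{i,\ell}_{qq'}(x)$ is within a factor $e^{\pm\Delta}$ of $(A_{x_1}\cdots A_{x_\ell})(q,q')$. Since $\Delta\le1$, for all admissible $i,i'$,

$$\|W^{i,\ell}_{qq'}-W^{i',\ell}_{qq'}\|\le4\Delta.\tag{6}$$

We also have $\sum_{q'}\|W^{i,\ell}_{qq'}\|=1$, and for $0<s<\ell$,

$$W^{i,\ell}_{qq'}=\sum_{r\in Q}W^{i,s}_{qr}\otimes W^{i+s,\ell-s}_{rq'}.\tag{7}$$

### A.2 Splicing

*Proof of Lemma 4.1.* Put $L_s=X_{(0,s]}$ and $L'_s=X_{(s,\ell]}$, so that $L_0=L'_\ell=\mathrm{id}$. The right side of Eq. (4) equals

$$\sum_{s=1}^{\ell-1}(L_{s-1}-L_s)(\mathrm{id}-L'_s)=\mathrm{id}-L_{\ell-1}-\sum_{s=1}^{\ell-1}L_{s-1}L'_s+\sum_{s=1}^{\ell-1}L_sL'_s,$$

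which is $\mathrm{id}-(\mathsf SX)_I$. ∎

*Proof of Lemma 4.2.* Apply Eq. (4) to $W^{i,\ell}_{qq'}$. By Eq. (7), a term of the first sum is a sum of $n$ tensor products of two residuals, so it has norm at most $n\eta^2$. A term of the second sum has an additional middle factor $W^{i+s-1,1}_{rr'}$. Its norm is at most $\eta^2\sum_{r,r'}\|W^{i+s-1,1}_{rr'}\|=n\eta^2$. There are fewer than $2T$ terms. ∎

### A.3 Small Sketches

*Proof of Lemma 4.3.* Write $F=F^i$. Let $J^-$ and $J^+$ be the parts of $I$ to the left and right of $J$, possibly empty. Let $(b,y)$, $(b^-,y^-)$ and $(b^+,y^+)$ be the vectors of functions defining $E_J$, $E_{J^-}$ and $E_{J^+}$. Consider

$$H=\sum_xF(x)\;y(x_J)\,\big(y^-(x_{J^-})\otimes y^+(x_{J^+})\big)^{\!\top}.$$

By Eq. (7), every restriction of $F$ to $J$ lies in the span of the $n^2$ functions $W_{rr'}$ for that interval. Thus $\operatorname{rank}H\le n^2$.

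Each entry of $H$ is a statistical query. Obtain $\widehat H$ with Frobenius error at most $\eta^8$, and let $\Pi$ project onto its leading left singular vectors, taking $n^2$ of them or all if there are fewer. The optimality of this projection gives $\|(\mathrm{id}-\Pi)\widehat H\|_F\le\eta^8$, so $\|(\mathrm{id}-\Pi)H\|_F\le2\eta^8$. A projection that is optimal up to an additive $\eta^8$ serves equally well.

Define $X_Jf=b^\top\Pi\langle y,f\rangle$. Expanding $\Pi$ in its singular vectors and rescaling the tests gives a sketch with at most $n^2$ terms and weight $\lesssim1$.

Put $\widetilde F=E_{J^-}E_{J^+}F$. Eq. (7) and the accuracy of $E$ give $\|F-E_JF\|\lesssim\eta^8$ and $\|F-\widetilde F\|\lesssim\eta^8$. The function $(E_J-X_J)\widetilde F$ is the combination of the products of entries of $b,b^-,b^+$ with coefficient matrix $(\mathrm{id}-\Pi)H$. Its norm is therefore $\lesssim\eta^8$. The claim follows from

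$$F-X_JF=(F-E_JF)+(E_J-X_J)(F-\widetilde F)+(E_J-X_J)\widetilde F.\qquad∎$$

### A.4 Generic Weights

**Lemma A.1** (Matrix Pencils). *Let $G_0,V_0$ be real matrices of the same shape with $\operatorname{rank}V_0\le n$. Let $\tau>0$, and let $S$ be a set of reals at pairwise distance at least $\theta$. For all but at most $n$ values $s\in S$, all vectors $a,b$ with entries in $[-1,1]$ satisfy*

$$\|a^\top(G_0+sV_0)\|_1\le\tau\ \text{ and }\ \|(G_0+sV_0)b\|_1\le\tau\quad\Longrightarrow\quad|a^\top V_0b|\le2n\tau/\theta .$$

*Proof.* Suppose distinct $s_0,\dots,s_n$ violate this, with witnesses $a_j,b_j$. For $j\ne k$,

$$(s_j-s_k)\,a_j^\top V_0b_k=a_j^\top(G_0+s_jV_0)b_k-a_j^\top(G_0+s_kV_0)b_k ,$$

so $|a_j^\top V_0b_k|\le2\tau/\theta$. The matrix $(a_j^\top V_0b_k)_{j,k=0}^n$ is then strictly diagonally dominant and has rank $n+1$. This contradicts the rank bound on $V_0$. ∎

*Proof of Lemma 4.4.* Fix $i$, $\ell$, a triple $(G,V,\tau)$ and a cut of $I$. View functions on $\Sigma^\ell$ as matrices across that cut. By Eq. (7), $V$ has rank at most $n$.

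Put $s=e^{\theta\phi(i,q)}$ for the first kind of triple and $s=e^{\theta\phi(i+\ell,q')}$ for the second. Condition on all other values of $\phi$. By Eq. (1),

$$\mathcal ZG=G_0+sV_0,\qquad V_0=\mathcal ZV/s,$$

where $G_0$ and $V_0$ do not depend on $s$. Both $s$ and $\mathcal Z$ lie in $[1,3]$, and $s$ is uniform on $M$ values that are at least $\theta$ apart. The implication in Lemma A.1, with threshold $3\tau$, thus fails with probability at most $n/M$. There are at most $4T^3n^2$ choices of $i$, $\ell$, triple and cut. By Eq. (2), all the implications hold with probability at least $1-\delta/2$.

Now take $R,R'$ as in the statement, and a cut between their intervals, with $R$ on the left. For $a',b'$ with entries in $[-1,1]$, the vectors $a=R^\top a'/\Lambda$ and $b=R'^\top b'/\Lambda$ satisfy the premise of the implication. Hence

$$|a'^\top(RR'V)b'|\le18n\Lambda^2\tau/\theta .$$

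Finally, a matrix $Y$ of rank at most $n$ has entrywise norm $\|Y\|\le n\max_{a',b'}|a'^\top Yb'|$. Indeed, Auerbach's lemma and the Hahn–Banach theorem give a basis $u_j$ of its column space with $\|u_j\|_1=1$, and dual vectors $a_j$ with $\|a_j\|_\infty=1$. Then $Y=\sum_ju_j(a_j^\top Y)$, which implies the inequality. Apply it to $Y=RR'V$. ∎

### A.5 Renormalization

*Proof of Lemma 4.5.* List the functions $b_j$ of all the $U^i$ as a vector $b(x)\in\mathbb R^D$, padding with zeros. Call the functions $F^i_{qq'}$ *targets*. Each target is within $\lesssim\eta^6$ of $c^\top b$ for some $c$ with $\|c\|_\infty\le1$. Each is nonnegative and at most $(T+1)\bar F$, where $\bar F$ is the average of the $F^i$. Estimating the coefficients of every $U^iF^i$ gives a computable $\widehat F$ with $\|\widehat F-\bar F\|\lesssim\eta^6$.

*Truncation.* Let $\mathcal G=\{x:\|b(x)\|_1<\eta^{-3}\widehat F(x)\}$ and $e=b\,\mathbb 1_{\mathcal G}$. Then

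$$\bar F(\mathcal G^c)\le\eta^3\sum_j\|b_j\|+\|\widehat F-\bar F\|\lesssim\eta^3 .$$

So each target is within $\lesssim\eta^3$ of its $c^\top e$.

For a function $y$ with $|y|\le1$, define $g(y)=\sum_xy(x)e(x)\in\mathbb R^D$. The function $ye/\widehat F$, taken to be zero outside $\mathcal G$, is bounded by $\eta^{-3}$. Its mean under $\bar F$ is within $\eta^{-3}\|\widehat F-\bar F\|$ of $g(y)$ in $\ell_1$. Statistical queries therefore estimate $g(y)$ within a known $\ell_1$ error $\beta$, where $\eta^3\le\beta\lesssim\eta^3$.

*Exchange.* Maintain tests $y_1,\dots,y_D$ and a basis $g_1,\dots,g_D$ of $\mathbb R^D$ with $\|g_j-g(y_j)\|_1\le2\beta$. Start with $y_j=0$ and with $\beta$ times the standard basis. Let $d_1,\dots,d_D$ be the dual basis.

For each $j$, put $y=\operatorname{sign}(d_j^\top e)$ and estimate $g(y)$ by $\widehat g$. Let $g=\widehat g+\beta v$, where $v$ is a signed coordinate vector with $d_j^\top v=\|d_j\|_\infty$. Then

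$$d_j^\top g\ge d_j^\top g(y)=\|d_j^\top e\| .$$

If $d_j^\top g>2$, replace $(y_j,g_j)$ by $(y,g)$, recompute the dual basis, and restart the scan. Each replacement more than doubles $|\det(g_1,\dots,g_D)|$. This determinant starts at $\beta^D$ and never exceeds $(\sum_j\|b_j\|+2\beta)^D$. After polynomially many replacements, $\|d_j^\top e\|\le2$ for every $j$.

*The sketch.* Let $Zf=\sum_j(d_j^\top e)\langle y_j,f\rangle$, which has weight at most $2D$. Since $c=\sum_j(c^\top g_j)d_j$,

$$\|c^\top e-Z(c^\top e)\|=\Big\|\sum_jc^\top\big(g_j-g(y_j)\big)\,d_j^\top e\Big\|\le4D\beta .$$

For a target $f$ we obtain $\|f-Zf\|\le(1+2D)\|f-c^\top e\|+4D\beta\lesssim\eta^3$. ∎

### A.6 Proof of Theorem 3.1

We show by induction that $Z_\ell$ has $D$ terms, weight at most $2D$, and accuracy $\eta$. Each round starts from these explicit bounds, so the polynomials hidden by $\lesssim$ do not accumulate.

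**Sharpening and compression.** Three applications of Lemma 4.2 show that $E$ meets the hypotheses of Lemma 4.3. Fix $i\le T$. That lemma gives $\|F^i-X_JF^i\|\le\tau_1$ for all proper subintervals $J$, with $\tau_1\lesssim\eta^8$.

Apply Lemma 4.4 to the residuals $\mathrm{id}-X_J$ and the first triple, and insert the bounds into Eq. (4) on a subinterval $J$. Since $1/\theta\lesssim1/\eta$,

$$\|F^i_q-(\mathsf SX)_JF^i_q\|\le\tau_2\quad\text{for every }J,\qquad\text{with }\tau_2\lesssim\eta^7 .$$

Repeating this with the residuals $\mathrm{id}-(\mathsf SX)_J$ and the second triple gives

$$\|F^i_{qq'}-U^iF^i_{qq'}\|\lesssim\eta^6 .\tag{8}$$

The numbers $\tau_1,\tau_2$ depend only on the parameters, so they are fixed before $\phi$ is drawn, as Lemma 4.4 requires. For $\ell=1$ we have $U^i=\mathrm{id}$, and Eq. (8) is immediate.

**Closing the induction.** Each $U^i$ has weight $\lesssim1$ and at most $(2T|\Sigma|)^3n^8$ terms, so Lemma 4.5 applies. For each $q$, Def. 2.1 provides an $i\le T$ with $\mu_i(q)\ge\gamma/3$. Dividing by $\mu_i(q)$ gives

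$$\|W^{i,\ell}_{qq'}-Z_\ell W^{i,\ell}_{qq'}\|\le C_*\eta^3,\qquad\text{with } C_*\lesssim1 .$$

By Eqs. (6) and (2), the error at any other position is at most

$$C_*\eta^3+4\Delta(1+2D)=C_*\eta^3+\eta/2 .$$

This is at most $\eta$ when $\eta\le(2C_*)^{-1/2}$.

**The output.** Summing Eq. (8) over $q,q'$ shows that step (4) achieves $\|\widetilde p_\ell-F^0\|\lesssim\eta^6$. Eq. (1) gives $\|F^0-p_\ell\|\le2\Delta$. Choose an inverse-polynomial $\eta\le\min\{\Delta_0,\varepsilon/(2T),(2C_*)^{-1/2}\}$ small enough that $\|\widetilde p_\ell-p_\ell\|\le2\eta$. Taking positive parts does not increase this error.

Nonnegative vectors $v,v'$ satisfy $\big\|v-\|v\|\,v'/\|v'\|\big\|\le2\|v-v'\|$. The same bound holds for $v'=0$ if $v'/\|v'\|$ is read as the uniform distribution. Replace the true next-symbol distributions one position at a time, starting from the last. This gives

$$\|\widehat p-p_T\|\le\sum_{\ell=1}^T2\|\widetilde p_\ell-p_\ell\|\le4T\eta,$$

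so $\mathrm{TV}(\widehat p,p_T)\le\varepsilon$.

**Runtime.** Every function built in round $\ell$ is evaluated at $x$ by polynomially many operations on the values, at substrings of $x$, of the functions defining $Z_j$ for $j<\ell$. A table over the $O(T^2)$ substrings therefore evaluates all of them in polynomial time. There are polynomially many queries, each of inverse-polynomial tolerance. Given $\phi$, the strings are independent by Eq. (1). By Hoeffding's inequality, a polynomial $K$ answers all queries from fresh batches with probability at least $1-\delta/2$. Together with Lemma 4.4, this proves the theorem. ∎

## B PROOFS FOR SINGLE-STATE INTERVENTIONS

### B.1 Proof of Lemma 5.1

Put $H(\emptyset)=1$, and $H(u)=\kappa\mathbb 1\{u=\chi\}$ for nonempty $u$. We first construct random variables $\alpha_u,\beta_u$ for $|u|\le d$, with $\alpha_\emptyset=\beta_\emptyset=1$, such that:

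(a) $\mathbb E[\alpha_v\beta_w]=H(vw)$ for all $|v|,|w|\le d$;

(b) $\sum_{vw=u}\alpha_v\beta_w=(|u|+1)H(u)$ pointwise, for $2\le|u|\le d$;

(c) the constant $1$ and all $\alpha_u,\beta_u$ with $u\ne\emptyset$ are linearly independent.

The probability space will not depend on $\kappa$, and the variables will be continuous in $\kappa$ near $0$.

**Length one.** Draw $z$ uniformly from $\{\pm1\}^k$. Given $z$, draw $(j,s)\in[k]\times\{\pm1\}$ with probability $(1+sz_j/2)/(2k)$. Set $y_a=2ks\,\mathbb 1\{j=a\}$, so that $\mathbb E[y_a\mid z]=z_a$. Put $\beta_a=z_a$ and $\alpha_a=y_a-z_a$. Then (a) and (c) hold for words of length at most one, since $k\ge3$. Moreover, $\alpha_a+\beta_a=0$ unless $a=j$.

**Length $N\ge2$.** Let $\mathcal L$ be the span of all variables of length below $N$, including $1$. For $|u|=N$, condition (b) requires $\alpha_u+\beta_u$ to equal

$$t_u=(N+1)H(u)-\sum_{vw=u,\ v,w\ne\emptyset}\alpha_v\beta_w .$$

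By (a), $\mathbb Et_u=2H(u)$. Write $t_u=t^\circ_u+r_u$ with $t_u^\circ\in\mathcal L$ and $r_u\perp\mathcal L$. By (c), there is a unique $\alpha^\circ_u\in\mathcal L$ with

$$\mathbb E[\alpha_u^\circ\beta_w]=H(uw)\quad(0\le|w|<N),\qquad\mathbb E[\alpha^\circ_u\alpha_v]=\mathbb E[t_u\alpha_v]-H(vu)\quad(1\le|v|<N).$$

Then $\beta^\circ_u=t_u^\circ-\alpha^\circ_u$ satisfies $\mathbb E[\alpha_v\beta_u^\circ]=H(vu)$ for $0\le|v|<N$.

We claim that $\Gamma=\mathbb E[rr^\top]$ is nonsingular. Suppose $\sum_u\lambda_ut_u\in\mathcal L$.

- If $N=2$, compare the parts that are odd in $s$. This shows that $\sum_{a'}\lambda_{aa'}z_{a'}$ is constant for each $a$, so $\lambda=0$.
- If $N\ge3$, the previous step added a variable $\zeta_v$ to $\alpha_v$ and subtracted it from $\beta_v$, for each $|v|=N-1$ (Eq. (9) below). These variables are independent of all earlier randomness and have nonsingular covariance. The coefficient of $\zeta_v$ in $\sum_u\lambda_ut_u$ is $\sum_a\lambda_{av}\alpha_a-\sum_a\lambda_{va}\beta_a$. In an element of $\mathcal L$ that coefficient is constant. So $\lambda=0$ by (c).

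Let $\Xi_{uu'}=H(uu')-\mathbb E[\alpha_u^\circ\beta_{u'}^\circ]$, with symmetric and antisymmetric parts $\Xi_+$ and $\Xi_-$. Put

$$\Phi=\Gamma/4-\Xi_+-\Xi_-\Gamma^{-1}\Xi_-^\top .$$

At $\kappa=0$, property (a) makes $\mathcal L$ the orthogonal sum of the constants, the span of the $\alpha_v$ with $v\ne\emptyset$, and the span of the $\beta_w$ with $w\ne\emptyset$. Then $\alpha_u^\circ$ lies in the second summand and $\beta^\circ_{u'}$ in the third, so $\Xi=0$. By continuity, $\Phi$ is positive definite for small $\kappa$.

With fresh independent uniform signs $\xi$, define the vectors of length-$N$ variables by

$$\zeta=\Phi^{1/2}\xi,\qquad\alpha=\alpha^\circ+\tfrac12r+\Xi_-\Gamma^{-1}r+\zeta,\qquad\beta=\beta^\circ+\tfrac12r-\Xi_-\Gamma^{-1}r-\zeta .\tag{9}$$

Their sum is $t$, which gives (b). Since $r,\zeta\perp\mathcal L$, property (a) holds against shorter words. For two words of length $N$,

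$$\mathbb E[\alpha\beta^\top]-\mathbb E[\alpha^\circ\beta^{\circ\top}]=\Gamma/4+\Xi_--\Xi_-\Gamma^{-1}\Xi_-^\top-\Phi=\Xi,$$

which is (a) again. Property (c) follows from the nonsingularity of $\Gamma$ and $\Phi$. There are finitely many steps, so one small $\kappa>0$ works for all of them. Let $(\Omega,\nu)$ be the resulting space.

**The kernels.** For each letter $a$, prescribe a bilinear form on $L^2(\nu)$ by

$$(\alpha_v,f)\mapsto\mathbb E[\alpha_{va}f],\qquad(f,\beta_w)\mapsto\mathbb E[f\beta_{aw}],$$

for $|v|,|w|<d$ and all $f$. Each rule is well defined by (c). They agree on $(\alpha_v,\beta_w)$, where both give $H(vaw)$. So they extend to a bilinear form $(f,f')\mapsto\mathbb E[f\,B_af']$ on the whole space. By induction, $B_u^*1=\alpha_u$ and $B_u1=\beta_u$ for $|u|\le d$. This proves *(i)* and *(ii)*.

For *(iii)*, replace $\Omega$ by $\Omega\times\mathbb Z_{d+1}$ with a uniform second coordinate $t$, and multiply each kernel by $(d+1)\mathbb 1\{t'=t+1\}$. The new operators and their adjoints act as before on functions that ignore $t$, so *(i)* and *(ii)* persist. A nonzero product advances $t$ at each step, so no point repeats within $d$ steps. ∎

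### B.2 Proof of Theorem 3.2

Constants in this proof depend only on $k$. Take $c=1/(2k)$, so that $n^c\le1/\epsilon$ for large $m$. Part *(i)* is immediate from the construction.

**Expanding a query.** Fix a query function $f$, a state $q=(\psi,\omega)$, and the conditioning event $\mathcal E$, which may be trivial. Index the components by their $j(\omega)$-th character. Under a uniform matching, the other $k-1$ characters of any given component are independent and uniform. The joint law of the component $g$, the length $\ell$ and the sequence $\omega_0,\dots,\omega_\ell$ does not depend on the matching.

For $w\in([k]\cup\{*\})^\ell$, let $\#w$ count its letters other than $*$. Put $B_*\equiv1$, $\psi^g_*\equiv1$ and $\psi_w^g(x)=\prod_t\psi^g_{w_t}(x_t)$. Expanding the product of the factors in Eq. (5) gives

$$\mathbb E[f\mid\mathcal E]=\sum_{g,\ell}\mathbb P(g,\ell\mid\mathcal E)\sum_w\epsilon^{\#w}\,a_w^{g}\,\widehat f_\ell(\psi^g_w).\tag{10}$$

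Here $\widehat f_\ell(\psi^g_w)$ is the Fourier coefficient of $f$ under the uniform measure on $\Sigma^\ell$, and

$$a^g_w=\mathbb E\Big[\prod_tB_{w_t}(\omega_{t-1},\omega_t)\ \Big|\ g,\ell,\mathcal E\Big].$$

These coefficients do not depend on the matching, and $|a^g_w|\le b^{\#w}$, where $b\ge1$ bounds all the kernels.

**Which terms survive.** Let $N_q$ be the number of visits to $q$. Given $g$ and $\ell$, the $\omega_t$ are independent. The polynomial $\mathbb E[X^{N_q}\prod_tB_{w_t}(\omega_{t-1},\omega_t)]$ therefore has a separate factor for each maximal run $u$ of letters other than $*$. If $|u|\le d$ and $q$ is in component $g$, Lemma 5.1*(iii)* allows at most one visit within the run. The factor is then

$$\mathbb E_\nu\beta_u+(X-1)\,\nu(\omega)\sum_{u'u''=u}\alpha_{u'}(\omega)\beta_{u''}(\omega).$$

In the other components it is $\mathbb E_\nu\beta_u$. By Lemma 5.1*(i)* and *(ii)*, every nonzero term of Eq. (10) is of one of three kinds.

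(1) The word uses only $*$, or it uses only $*$ and $j(\omega)$ and $g$ is the component of $q$. Then $\psi^g_w$ is determined by $q$. Call the sum of these terms the **default answer**. It does not depend on the matching.

(2) The word contains $\chi$. Then $\psi^g_w$ is uniform over $m^{k-1}$ distinct characters. Parseval's identity bounds the mean of $|\widehat f_\ell(\psi_w^g)|$ over matchings by $m^{-(k-1)/2}$.

(3) The word contains a run longer than $d$. For given $g$ and $\ell$, the coefficients $\epsilon^{\#w}|a_w^g|$ of these words sum to at most $\ell(kb\epsilon)^{d+1}(1+kb\epsilon)^\ell$.

The coefficients of all words sum to at most $(1+kb\epsilon)^\ell$. Use $\ell\epsilon\le e^{\epsilon\ell}$ and $\epsilon^d=m^{-k}$. The mean error of the default answer over matchings is then

$$O\big(m^{-(k-1)/2}\big)\cdot\mathbb E\big[e^{(kb+1)\epsilon\ell}\mid\mathcal E\big].\tag{11}$$

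**The length factor.** The last expectation is $O(1)$ in each case.

- If $\mathcal E$ is trivial or is $\{N_q=0\}$, then $\ell$ is a mixture of geometric variables of ratio at most $1/2$.
- The event $\{N_q\ge1\}$ has probability at least $\nu(\omega)$ within the component of $q$, so conditioning on it costs a constant factor.
- Given $N_q=i\ge1$, the number $\ell+1-i$ is a sum of $i+1$ independent geometric variables of ratio $(1-\nu(\omega))/2$. The expectation is $e^{O(\epsilon(i+1))}$, which is bounded because $i\le1/\epsilon$.

**The lower bound.** Answer each query with its default answer whenever that is valid, and with the true value otherwise. Fix the learner's randomness and consider its run on default answers. The queries and output of this run do not depend on the matching. By Eq. (11), Markov's inequality and a union bound, some default answer in it is invalid with probability

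$$O\big(n^{2C}m^{-(k-1)/2}\big)=O(1/m).$$

It remains to show that one output cannot fit two matchings. If two matchings differ, the first has a tuple $(\psi_1,\dots,\psi_k)$ that the second lacks. Let $f(x)=\prod_t\psi_t(x_t)$ on strings of length $k$, and $f=0$ elsewhere. By Eq. (10) and Lemma 5.1*(i)*, its expectations under the two automata are $2^{-k-1}\kappa/m^2$ and $0$. For large $m$, their total variation distance thus exceeds $2n^{-3}$.

A fixed output is therefore within $n^{-3}$ of at most one of the $(m!)^{k-1}$ members. The learner succeeds with probability $o(1)$. ∎
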